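\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{cl}{Corollary}
\newtheorem*{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{On the Optimal Size of ResNets for Multi-Category Classifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, how large a ResNet must be to classify every set of $N$ points of the unit ball of $\R^n$ with $k$ categories and pairwise distances at least $\delta$. The least number of parameters is of order $n+\min\{N,\sqrt{N\log k}+\log(1/\delta)\}$, and the least number of units is of order $\min\{\sqrt N,(N\log k)^{1/3}+\log(1/\delta)\}$. We first construct the solutions and then prove matching lower bounds that allow arbitrary shortcut connections. The same orders hold without shortcuts, which answers questions of Siegel and of Vardi, Yehudai and Shamir. Improved depth bounds for a prescribed width are also given.
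\end{abstract}

\section{Introduction}
The residual network (ResNet) of \citet{He2016} is built from blocks that add the output of a small subnetwork to a shortcut connection. \citet{Huang2022} regarded the subnetwork as a gate and proved, as theorem 1 of that paper, that a sufficiently wide and deep ResNet classifies any finite multi-category data set. We replace ``sufficiently'' by a condition on the size that is necessary and sufficient up to absolute constants.

\subsection{Related Work}
Consider $N$ points in the unit ball of $\R^n$, with $k$ categories and pairwise distances at least $\delta$. In this subsection $n$ is treated as a constant, except in the first result.

\citet{Hardt2017} classified unit vectors of constant separation by ResNets with $O(N\log N+k^2)$ parameters. \citet{Yun2019} showed that $O(\sqrt N)$ units in two hidden layers fit scalar labels, using on the order of $N$ parameters. By \citet{Sontag1997}, that many parameters are necessary if no separation is assumed.

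\citet{Park2021} used separation to obtain a sublinear number of parameters, $O(N^{2/3}\log k+\log(1/\delta))$. \citet{Vardi2022} obtained
\[
O\Big(\sqrt{N\log N}+\sqrt{N/\log N}\,\log(Nk/\delta)\Big).
\]
For two categories and polynomially small $\delta$, this exceeds the VC-dimension lower bound $\Omega(\sqrt N)$ by a factor $\sqrt{\log N}$. They asked whether the logarithmic factors are necessary.

\citet{Siegel2023} proved that $\Omega(N)$ parameters are required when $\delta$ is exponentially small in $N$. He posed the problem of finding the precise dependence of the number of parameters on $N$ and $\delta$.

\citet{Yang2026} have the best bounds known to us. They constructed networks of width $w$ and depth $L$ with
\begin{equation}\label{eq:YY}
w^2L^2\log w=O\big(N(\log k+\log(1/\delta))\big),
\end{equation}
which at constant width gives $O(\sqrt{N\log k+N\log(1/\delta)})$ parameters. Their lower bounds imply that $w^2L^2$ is at least of order $\max\{N\log k/\log(Nk),\min\{N,\log^2(1/\delta)\}\}$. For $k=2$ and $\delta=2^{-\sqrt N}$, for example, the results above place the optimal number of parameters only between $N^{1/2}$ and $N^{2/3}$.

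Several of our tools are borrowed. Gate control is used as in lemma 1 of \citet{Huang2022}. Storing many digits in one weight, and reading them by narrow layers after a table lookup, is the bit extraction of \citet{Bartlett1998,Bartlett2019}, which also underlies the sublinear constructions above. Tables with as many entries as weights appear in \citet{Yun2019}, \citet{Daubechies2022} and \citet{Shen2022}. \citet{Park2021} already shrank the range of a one-dimensional projection at an additive cost $\log(1/\delta)$. That hashing lets one store labels without storing the points is familiar from retrieval data structures \citep{Chazelle2004}, and coding a sorted list by its gaps is standard. Our lower bounds adapt the sign counting of \citet{Goldberg1995} and \citet{Bartlett2019}, and the close pairs with opposite labels of \citet{Siegel2023}.

\subsection{Arrangement of this Paper}
The main result, theorems \ref{thm:up} and \ref{thm:low} together, is the following. Let $U\le P\le U^2$. Up to constant factors, and apart from $O(n)$ input weights, $U$ units and $P$ parameters classify all the data sets if and only if
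\[
P\ge N,\qquad\text{or}\qquad PU\ge N\log k\ \text{ and }\ U\ge\log(1/\delta).
\]
The constructions of \citet{Vardi2022} and \citet{Yang2026} store about $\log(N/\delta)$ bits to identify each point. Our new step is to store only $O(1)$ bits per point on average, in a form that a network can read at constant cost per bit.

Section 2 describes the model. Section 3 constructs the solutions, and section 4 proves the lower bounds. Section 5 derives the optimal sizes. Section 6 treats other forms of the network and of its output. Section 7 summarizes the paper.

Throughout, $\sigma(s)=\max(0,s)$ acts entrywise, logarithms are to base 2, and $\log^+=\max(0,\log)$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute unless stated otherwise.

\section{Model Description}
We use the blocks of \citet{Huang2022} with one-layer gate networks.

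\begin{dfn}
A block of width $w$ is a map into $\R^w$ of the form
\begin{equation}\label{eq:block}
\bs v\mapsto\sigma\big(\bs W\bs v+\bs b+\bs\alpha\circ\sigma(\bs A\bs v+\bs c)\big),
\end{equation}
where $\circ$ is the entrywise product. It has $2w$ units, the gate units included. Its shortcut is an identity shortcut if $\bs W$ is fixed to be the identity matrix, and a projection shortcut otherwise. A ResNet of depth $L\ge1$ is a composition of $L$ blocks followed by an affine readout into $\R$.

The architecture is the list of the widths and shortcut types. Its parameters are all the entries, zero or not, of the $\bs A,\bs b,\bs c,\bs\alpha$, of the projection matrices and of the readout.
\end{dfn}

\begin{dfn}
Let $n\ge1$, $N,k\ge2$ and $0<\delta\le1/2$. The family $\D=\D(n,N,k,\delta)$ consists of the data sets $(\bs x_i,y_i)_{i=1}^N$ with $\bs x_i\in\R^n$, $\|\bs x_i\|_2\le1$, $\|\bs x_i-\bs x_j\|_2\ge\delta$ for $i\ne j$, and $y_i\in\{0,\dots,k-1\}$. We assume that $\D$ is not empty.

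A function $f$ classifies a data set if $f(\bs x_i)=y_i$ for all $i$. An architecture classifies $\D$ if every member of $\D$ is classified by some choice of its parameters.
\end{dfn}

\begin{rmk}
After scaling, every finite data set of at least two distinct points belongs to some $\D$. Section 6 converts the scalar output to one output unit per category.
\end{rmk}

The lower bounds will be proved for a more general model.

\begin{dfn}
A circuit is an ordered list of units, each being $\sigma$ of an affine function of the input and the earlier units, together with an output that is an affine function of the input and all the units. Its coefficients are the weights and biases of these affine functions. The level of a unit is the number of units in a longest chain of nonzero connections ending at it.
\end{dfn}

\noindent\textbf{Example.} A ResNet of depth $L$ with $U$ units and $P$ parameters is a circuit with $U$ units and at most $2L$ levels. Each unit has a bias, so $U\le P$. Counting the identity shortcuts, there are at most $2P$ nonzero coefficients.

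\medskip
The solutions are easiest to describe in terms of what a gate does.

\begin{dfn}
A switch is a function $\phi(\bs v)\ind{\psi(\bs v)\ge0}$ with $\phi,\psi$ affine. A switching network is a sequence of layers of switches, each reading only the preceding layer (the first reads the input), followed by an affine readout. An $(L,w)$-stage is a run of $L$ layers with at most $w$ switches each. A stage computes a quantity if that quantity is an affine function of its last layer.
\end{dfn}

Affine functions and indicators of closed half-spaces are switches. In particular, one switch carries a value to the next layer.

\section{Optimal-Solution Construction}
The solution has three stages. The first folds the data into an interval, where the labels are described by a short word. The second looks up the relevant piece of the word, and the third executes that piece. We begin with the passage from switches to blocks.

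\begin{lem}\label{lem:sim}
Let a switching network consist of $(L_\nu,w_\nu)$-stages, $\nu=1,2,\dots$. On any finite set of inputs it agrees with a ResNet in which stage $\nu$ is replaced by $2L_\nu$ blocks of width $6w_\nu$, only the first of which has a projection shortcut. These blocks have $O(L_\nu w_\nu)$ units and $O(L_\nu w_\nu^2+w_\nu w_{\nu-1})$ parameters, where $w_0=n$.
\end{lem}
\begin{proof}
A switch receives only finitely many vectors. Choose $\Lambda\ge|\phi|/|\psi|$ at all those with $\psi<0$. Then at all the received vectors,
\[
\phi\,\ind{\psi\ge0}=\sigma\big(\phi-\Lambda\sigma(-\psi)\big)-\sigma\big(-\phi-\Lambda\sigma(-\psi)\big).
\]
Since $\phi=\sigma(\phi)-\sigma(-\phi)$, a layer of $w$ switches can be replaced by two ordinary layers $\bs h\mapsto\sigma(\bs A\bs h+\bs c)$ of widths $3w$ and $2w$. The final subtraction is absorbed into the next affine map. Pad all the layers of stage $\nu$ with zero units to width $3w_\nu$.

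Now replace each ordinary layer by a block with two halves of width $3w_\nu$. The first block of a stage uses a projection shortcut and $\bs\alpha=\bs0$ to output $(\sigma(\bs A\bs h+\bs c),\bs0)$. A later block that receives $(\bs h,\bs0)$ has $\bs h\ge\bs0$. It uses the identity shortcut, $\bs b=\bs0$, the gate output $(\sigma(\bs h),\sigma(\bs A\bs h+\bs c))$ and $\bs\alpha=(-\bs1,\bs1)$, so its output is $(\bs0,\sigma(\bs A\bs h+\bs c))$. In the next block the halves exchange roles. The counts follow from \eqref{eq:block}.
\end{proof}

The next lemma folds the data into $[0,N)$ so that, on average, $O(1)$ binary places separate a point from its neighbours. Write $\{s\}$ for the fractional part of $s$.

\begin{lem}\label{lem:fold}
For each data set of $\D$ there is $\bs a\in\R^n$ such that $|\bs a\cdot\bs x_i|<2\sqrt N/\delta$ for all $i$, the numbers $u_i=N\{\bs a\cdot\bs x_i\}$ are distinct, and
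\begin{equation}\label{eq:energy}
\sum_{i<j}\log^+\frac1{|u_i-u_j|}\le5N.
\end{equation}
\end{lem}
\begin{proof}
Let $\delta\bs a$ be a standard Gaussian vector. By Chebyshev's inequality and a union bound, the first condition fails with probability at most $1/4$.

For $i\ne j$, the variable $X=\bs a\cdot(\bs x_i-\bs x_j)$ is Gaussian with variance at least 1. Its density $p$ is unimodal, so the density of $\{X\}$ satisfies
\[
\sum_{m\in\mathbb Z}p(s+m)\le\int p+\max p\le1+(2\pi)^{-1/2}<1.4 .
\]
Since $|u_i-u_j|\ge N\operatorname{dist}(X,\mathbb Z)$,
\[
\mathbb E\log^+\frac1{|u_i-u_j|}\le2.8\int_0^{1/N}\log\frac1{Ns}\,ds=\frac{2.8\log e}{N}<\frac5N .
\]
The sum in \eqref{eq:energy} therefore has expectation below $5N/2$, and it exceeds $5N$ with probability below $1/2$. Hence some $\bs a$ satisfies both conditions. The $u_i$ are distinct because the sum is finite.
\end{proof}

\begin{dfn}
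A word $\omega=\omega_1\omega_2\cdots$ is a finite string of the letters $\mathsf R,\mathsf H,\mathsf S,\mathsf I_+,\mathsf I_-$, which we identify with the digits $0,\dots,4$. It defines scales $s_j$, thresholds $t_j$ and increments $e_j$. Start with $s_0=1$ and $t_0=0$. At step $j$ put $s_j=s_{j-1}$, $t_j=t_{j-1}$ and $e_j=0$, except for one change prescribed by $\omega_j$:
\[
\mathsf R:\ s_j=1,\quad\ \mathsf H:\ s_j=s_{j-1}/2,\quad\ \mathsf S:\ t_j=t_{j-1}+s_{j-1},\quad\ \mathsf I_\pm:\ e_j=\pm s_{j-1}.
\]
The function of the word is $F_\omega(u)=\sum_je_j\ind{u\ge t_j}$.
\end{dfn}

The thresholds never decrease, each letter acts affinely on $(s,t)$, and appending letters $\mathsf R$ does not change $F_\omega$.

\medskip
\noindent\textbf{Example.} The word $\mathsf{S\,H\,I_+\,S\,I_-}$ gives the function that is $1/2$ on $[1,3/2)$ and 0 elsewhere.

\begin{lem}\label{lem:word}
Let $u_1,\dots,u_N\in[0,N)$ satisfy \eqref{eq:energy}, let $y_i\in\{0,\dots,k-1\}$, and put $\kappa=\lceil\log k\rceil$. There is a word $\omega$ of length at most $17\kappa N$, with all its thresholds below $N$, such that $F_\omega(u_i)=2^{-\kappa}y_i$ for all $i$.
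\end{lem}
\begin{proof}
Renumber so that $u_1<\dots<u_N$. For $i\ge2$ let $d_i=\lceil\log^+(1/(u_i-u_{i-1}))\rceil$. By \eqref{eq:energy}, $\sum_id_i\le6N$. Define
\[
\tau_1=0,\qquad\tau_i=\tau_{i-1}+2^{-d_i}\big\lfloor2^{d_i}(u_i-\tau_{i-1})\big\rfloor .
\]
Then $u_{i-1}\le u_i-2^{-d_i}<\tau_i\le u_i$, and so
\begin{equation}\label{eq:inter}
\tau_1\le u_1<\tau_2\le u_2<\dots<\tau_N\le u_N<N.
\end{equation}
For $i=1,\dots,N$ in turn we append two strings.

The first, omitted for $i=1$, moves the threshold from $\tau_{i-1}$ to $\tau_i$. Write $\tau_i-\tau_{i-1}=m_i+\sum_{h=1}^{d_i}\beta_h2^{-h}$ with an integer $m_i\ge0$ and bits $\beta_h$. With exponents denoting repetition, the string is
\[
\mathsf R\,\mathsf S^{m_i}\,\mathsf H\,\mathsf S^{\beta_1}\cdots\mathsf H\,\mathsf S^{\beta_{d_i}}.
\]

The second makes a jump of $2^{-\kappa}(y_i-y_{i-1})$ at $\tau_i$, where $y_0=0$. Write this number as $\pm\sum_{h=1}^\kappa\beta'_h2^{-h}$ with bits $\beta_h'$. With the same sign, the string is
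\[
\mathsf R\,\mathsf H\,\mathsf I_\pm^{\beta'_1}\cdots\mathsf H\,\mathsf I_\pm^{\beta'_\kappa}.
\]

By \eqref{eq:inter}, $F_\omega(u_i)$ is the sum of the first $i$ jumps, which is $2^{-\kappa}y_i$. Since $\sum_im_i\le\tau_N<N$, the length is at most
\[
\sum_{i\ge2}(1+m_i+2d_i)+N(1+2\kappa)\le15N+2\kappa N\le17\kappa N.\qedhere
\]
\end{proof}

The following lookup table is of a known type (see section 1.1). We prove the form that we need.

\begin{lem}\label{lem:table}
Let $Q=G^2K$ with positive integers $G,K$. Let $\theta_0\le\dots\le\theta_{Q-1}<\theta_Q$ and $\bs v_0,\dots,\bs v_{Q-1}\in\R^4$. For $u\in[\theta_0,\theta_Q)$ put $q(u)=\max\{q:\theta_q\le u\}$. Then a $(2K,9G)$-stage computes $(u,\bs v_{q(u)})$ from $u$.
\end{lem}
\begin{proof}
For $0\le g<GK$, call $\{gG,\dots,gG+G-1\}$ group $g$. The function
\[
\chi_g=\ind{u\ge\theta_{gG}}-\ind{u\ge\theta_{(g+1)G}}
\]
is 1 if $q(u)$ is in group $g$, and 0 otherwise. We use $K$ rounds of two layers. Each round handles $G$ consecutive groups, and carries along $u$ and an accumulator in $\R^4$ that starts at zero.

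The first layer of a round forms the $G+1$ indicators needed for its $\chi_g$. For $0\le j<G$, the quantities
\[
T_j=\sum_g\chi_g\theta_{gG+j},\qquad\bs V_j=\sum_g\chi_g(\bs v_{gG+j}-\bs v_{gG+j-1})
\]
are affine in this layer. Here $g$ runs over the groups of the round, and the subtracted vector is omitted when $j=0$.

The second layer forms the $4G$ switches $\bs V_j\ind{u\ge T_j}$, whose sum over $j$ is added to the accumulator. If $q(u)$ is in a group of the round, this sum telescopes to $\bs v_{q(u)}$. Otherwise it is zero. The two layers have $G+6$ and $4G+5$ switches, both at most $9G$.
\end{proof}

Cut a word into pieces of length $\ell$, numbered from 0. The record of piece $q$ is
\begin{equation}\label{eq:record}
\bs v_q=\Big(s_{q\ell},\ \ t_{q\ell},\ \ \sum_{j\le q\ell}e_j,\ \ \sum_{j=1}^{\ell}\omega_{q\ell+j}5^{-j}\Big).
\end{equation}

\begin{lem}\label{lem:run}
Let $\ell=rM$ with positive integers $r,M$. There is a $(2M,25^r)$-stage, independent of the word and of $q$, that computes from $(u,\bs v_q)$ the number
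\begin{equation}\label{eq:partial}
\sum_{j\le q\ell}e_j+\sum_{q\ell<j\le(q+1)\ell}e_j\ind{u\ge t_j}.
\end{equation}
\end{lem}
\begin{proof}
Keep $u$ and a state $(s,t,y,\gamma)$, initially $\bs v_q$. The base-5 digits of $\gamma\in[0,1)$ are the letters still to be executed. We execute $r$ letters in two layers and repeat this $M$ times.

Put $B=5^r$. The next $r$ letters are the $r$ digits of $\lfloor B\gamma\rfloor$, leading zeros included. For each candidate value $p\in\{0,\dots,B-1\}$, let $s_j^p,t_j^p,e_j^p$ for $1\le j\le r$ be the results of executing the digits of $p$ from $(s,t)$. For fixed $p$, they are affine functions of $(s,t)$.

The first layer carries $u$ and the state. It also forms $\ind{B\gamma\ge p}$ for $0\le p\le B$, and the $rB$ switches $e_j^p\ind{u\ge t_j^p}$. Thus
\[
\chi_p=\ind{B\gamma\ge p}-\ind{B\gamma\ge p+1}
\]
and
\[
\bs Z_p=\Big(s_r^p,\ t_r^p,\ y+\sum_{j=1}^re_j^p\ind{u\ge t_j^p},\ B\gamma-p\Big)
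\]
are affine in this layer. The second layer carries $u$ and forms the $4B$ switches $\bs Z_p\ind{\chi_p\ge1}$. Their sum over $p$ is $\bs Z_{\lfloor B\gamma\rfloor}$, which is the correct new state.

The layers have $(r+1)B+6$ and $4B+1$ switches, both at most $B^2$. After $M$ rounds, $y$ equals \eqref{eq:partial}.
\end{proof}

\begin{prp}\label{prp:net}
Let $G,K,r,M$ be positive integers, and take any data set of $\D$.
\begin{enumerate}
\item[(i)] If $G^2K\ge N$, it is classified by a switching network that is a $(2K,9G)$-stage applied to one linear function of the input.
\item[(ii)] If $G^2KrM\ge34N\log k$, it is classified by a switching network with the three stages
\[
\big(\lceil r^{-1}\log(N/\delta)\rceil,\,25^r\big),\qquad(2K,\,9G),\qquad(2M,\,25^r).
\]
\end{enumerate}
\end{prp}
\begin{proof}
(i) Choose $\bs a$ so that the $\bs a\cdot\bs x_i$ are distinct. Apply lemma \ref{lem:table} with these numbers, in increasing order, as thresholds and with the labels as entries. Repeat the last threshold and entry to fill the table, and take any larger $\theta_Q$.

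(ii) Take $\bs a$ from lemma \ref{lem:fold}. Put $b=25^r$, $h=\lceil r^{-1}\log(N/\delta)\rceil$ and $\xi=\bs a\cdot\bs x+\lceil2\sqrt N/\delta\rceil$. Since $b^h\ge(N/\delta)^4\ge64N/\delta$, we have $0\le\xi<b^h$ on the data. For $j=h-1,\dots,0$, one layer of $b$ switches performs
\[
\xi\leftarrow\xi-b^j\sum_{p=1}^{b-1}\ind{\xi\ge pb^j},
\]
which reduces $\xi\in[0,b^{j+1})$ modulo $b^j$. The first stage thus computes $u=N\{\bs a\cdot\bs x\}$.

Let $Q=G^2K$ and $\ell=rM$. Since $\kappa\le2\log k$, the word $\omega$ of lemma \ref{lem:word} can be padded with letters $\mathsf R$ to length $Q\ell$. The second stage is that of lemma \ref{lem:table}, with $\theta_q=t_{q\ell}$ for $q<Q$, with $\theta_Q=N$, and with the records \eqref{eq:record}. The third stage is that of lemma \ref{lem:run}, and computes \eqref{eq:partial} for $q=q(u)$.

If $j\le q\ell$, then $t_j\le\theta_q\le u$. If $j>(q+1)\ell$, then $t_j\ge\theta_{q+1}>u$. Hence \eqref{eq:partial} equals $F_\omega(u)$, and the readout multiplies it by $2^\kappa$.
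\end{proof}

\begin{thm}\label{thm:up}
Let $U\le P\le U^2$ be positive integers, and suppose that
\[
P\ge N,\qquad\text{or}\qquad PU\ge N\log k\ \text{ and }\ U\ge\log(1/\delta).
\]
Then $\D$ is classified by a ResNet architecture with at most $CU$ units, at most $C(P+n)$ parameters and at most three projection shortcuts. If $P=U$, its widths are at most $150$.
\end{thm}
\begin{proof}
Put $G=\lceil P/U\rceil$ and $K=\lceil U^2/P\rceil$. Then $GK\le4U$ and $P\le G^2K\le8P$.

If $P\ge N$, use proposition \ref{prp:net}(i), with a preliminary $(1,1)$-stage for the linear function. Otherwise use proposition \ref{prp:net}(ii) with $r=1$ and $M=34U$. In that case $N\le PU\le U^3$, so $\log(N/\delta)=O(U)$, and the first and third stages have $O(U)$ layers of at most 25 switches.

In both cases lemma \ref{lem:sim} gives $O(U+GK)$ units and $O(n+U+G^2K)$ parameters. If $P=U$, then $G=1$ and no layer has more than 25 switches.
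\end{proof}

The same proposition gives solutions of a prescribed width $w$. For $\mu>0$ put
\begin{equation}\label{eq:Phi}
\Phi(\mu)=1+\min\Bigg\{\frac N{w^2},\ \sqrt{\frac{N\log k}{w^2\mu}}+\frac{\log(1/\delta)}{\mu}\Bigg\}.
\end{equation}

\begin{thm}\label{thm:upw}
For every $w\ge150$, the family $\D$ is classified by a ResNet architecture of depth at most $C\Phi(\log w)$, in which all the blocks have width $w$ and all but the first have identity shortcuts.
\end{thm}
\begin{proof}
Put $G=\lfloor w/54\rfloor\asymp w$ and $r=\lfloor\log_{25}(w/6)\rfloor\asymp\log w$. Every layer in proposition \ref{prp:net} then has at most $w/6$ switches. Part (i) with $K=\lceil N/G^2\rceil$ uses $O(1+N/w^2)$ layers. Part (ii) with $K=M=\lceil(34N\log k/(G^2r))^{1/2}\rceil$ uses
\[
O\Bigg(1+\sqrt{\frac{N\log k}{w^2\log w}}+\frac{\log(1/\delta)}{\log w}+\frac{\log N}{\log w}\Bigg)
\]
layers. The last term can be dropped: it is at most 6 if $N\le w^6$, and otherwise the square root is at least $N^{1/4}$. Take the shorter network, apply lemma \ref{lem:sim} to it as a single stage, and pad the blocks to width $w$ with zero units.
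\end{proof}

\begin{rmk}
Since $\min\{a,b+d\}\le b+\sqrt{ad}$ for $a,b,d\ge0$, theorem \ref{thm:upw} implies
\[
L=O\Big(1+\sqrt{N(\log k+\log(1/\delta))/(w^2\log w)}\Big),
\]
which is the trade-off \eqref{eq:YY}. At constant width, with $k=2$ and $\log(1/\delta)\le\sqrt N$, the theorem improves on that depth by the factor $\sqrt{\log(1/\delta)}$.
\end{rmk}

\section{Optimality of the Solution}
We use the following form of the theorem of \citet{Warren1968}, given in \citet{Goldberg1995}. If $s\ge V$, then $s$ real polynomials of degree at most $g\ge1$ in $V$ variables take at most $(8egs/V)^V$ sign vectors in $\{-,0,+\}^s$. For $s<V$ there are at most $3^V$. In all cases the number of sign vectors is therefore at most
\begin{equation}\label{eq:warren}
(22gs)^V.
\end{equation}

In this section $U,P,\Delta$ are positive integers with $\Delta\le U$. A circuit on $\R^d$ with $U$ units has at most
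\[
S=(U+1)(U+d+1)
\]
coefficient positions, and smaller circuits are padded with zero units. The support of a circuit is the set of positions of its nonzero coefficients, and it determines the levels. There are at most $(S+1)^P$ supports of size at most $P$. The pattern of a circuit on a list of inputs records which units are positive at each input.

\begin{lem}\label{lem:pattern}
Fix a support of size at most $P$ with at most $\Delta$ levels. Consider $m$ inputs that are either fixed, in which case put $V=P$, or free real variables (with $d=1$), in which case put $V=P+m$. As the coefficients and the free inputs vary, at most $2^{CV\lambda(m)}$ patterns occur, where
\[
\lambda(m)=\min\{U+\log m,\ \Delta\log(2mU)\}\ \ge\ \log(2mU).
\]
\end{lem}
\begin{proof}
Take one input and a set of units, and replace $\sigma$ by the identity on this set and by zero elsewhere. The argument of each unit becomes a polynomial of degree at most $\Delta+1\le2U$ in at most $V$ variables. Over all the inputs and sets there are at most $mU2^U$ such polynomials, and their signs determine the true pattern, unit by unit. By \eqref{eq:warren} there are at most $(44mU^22^U)^V$ patterns.

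Alternatively, fix the pattern on the levels below $l$. The at most $mU$ arguments at level $l$ are then fixed polynomials, so the pattern extends to level $l$ in at most $(44mU^2)^V$ ways. This gives at most $(44mU^2)^{V\Delta}$ patterns. The smaller of the two counts is at most $2^{CV\lambda(m)}$.
\end{proof}

\begin{prp}\label{prp:low}
Let $d=\min\{n,\lceil\log N\rceil\}$ and $N\ge4P$. Suppose that each data set of $\D(d,N,k,\delta)$ is classified by some circuit with at most $U$ units, $\Delta$ levels and $P$ nonzero coefficients. Then, with $\lambda=\min\{U,\Delta\log(2U)\}$,
\[
\log N\le C\log(2U),\qquad N\log k\le CP\lambda,\qquad\log(1/\delta)\le C\lambda .
\]
\end{prp}
\begin{proof}
Replacing $P$ by $\min\{P,S\}$, we may assume $P\le S$.

\emph{Varying the labels.} The unit ball of $\R^d$ contains $N$ points at pairwise distances at least $\delta$. If $d=n$, this holds because $\D$ is not empty. Otherwise take a maximal $1/2$-separated subset of the ball. The balls of radius $1/2$ about its points cover the unit ball, so it has at least $2^d\ge N$ points.

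Fix these $N$ points. Given a support and a pattern, the outputs $f_1,\dots,f_N$ are polynomials of degree at most $2U$ in the coefficients. The signs of the $Nk$ polynomials $f_i-y$, for $y\in\{0,\dots,k-1\}$, determine the labelling that is realized. All $k^N$ labellings are realized, so
\[
k^N\le(S+1)^P\,2^{CP\lambda(N)}\,(44UNk)^P\le2^{C'P\lambda(N)}k^P .
\]
As $P\le N/4$, this gives $N\log k\le CP\lambda(N)$. Now $P\le S\le C(U+\log N)^2$, whence $N\le C(U+\log N)^3$. Since $\log^3N=o(N)$, it follows that $N\le CU^3$, which is the first claim. Consequently $\lambda(m)\le C\lambda$ for all $m\le N$, and the second claim follows. Also $\log N$ and $\log(S+1)$ are at most $C\lambda$.

\emph{Varying the points.} If $1/\delta<4N$, the third claim follows from the first. Otherwise put
\[
m=2P\le N/2,\qquad T=\Big\lfloor\frac1{2N\delta}\Big\rfloor\ge\frac1{4N\delta},
\]
and restrict all circuits to the first coordinate axis. Let $\xi_{i,j}=2\delta((i-1)T+j)$ for $1\le i\le m$ and $0\le j<T$.

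For each $J=(j_1,\dots,j_m)\in\{0,\dots,T-1\}^m$, form the data set with label 0 at the points $\xi_{i,j_i}$, label 1 at the points $\xi_{i,j_i}+\delta$, and label 0 at the points $-h\delta$, $1\le h\le N-2m$. These $N$ points lie in $[-1/4,1/2]$ and are $\delta$-separated. Choose a circuit $f_J$ of the stated size that classifies them.

Outside a finite set, the line splits into finitely many open intervals on each of which the pattern of $f_J$ is constant and $f_J$ is affine. Choose $\eta\in(0,1)$ that no $f_J$ takes at one of its exceptional points or on an interval of slope zero; only finitely many values are excluded. By continuity, for each $J$ and $i$ there is $z_i\in(\xi_{i,j_i},\xi_{i,j_i}+\delta)$ with $f_J(z_i)=\eta$. Near $z_i$, the pattern is constant and the slope is nonzero.

Sort the $J$ into classes by the support of $f_J$ and its pattern on $(z_1,\dots,z_m)$. By lemma \ref{lem:pattern} with free inputs and $V=3P$, there are at most $2^{CP\lambda}$ classes. Within a class, $f_J(z)=A_iz+B_i$ near $z_i$, where $A_i,B_i$ are fixed polynomials of degree at most $2U$, evaluated at the coefficients of $f_J$. At those coefficients,
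\[
A_i\ne0,\qquad A_i\xi_{i,j}+B_i-\eta=A_i(\xi_{i,j}-z_i).
\]
Hence the signs of the $m(T+1)$ polynomials $A_i$ and $A_i\xi_{i,j}+B_i-\eta$ determine each $j_i=\max\{j:\xi_{i,j}<z_i\}$, and so determine $J$. By \eqref{eq:warren},
\[
T^{2P}=T^m\le2^{CP\lambda}\big(44Um(T+1)\big)^P\le2^{C'P\lambda}\,T^P .
\]
Thus $\log T\le C\lambda$, and $\log(1/\delta)\le\log(4NT)\le C\lambda$.
\end{proof}

\begin{thm}\label{thm:low}
Suppose that each data set of $\D$ is classified by some circuit with at most $U$ units and at most $P$ nonzero coefficients. The connections may depend on the data set. Then
\[
P\ge cN,\qquad\text{or}\qquad PU\ge cN\log k\ \text{ and }\ U\ge c\log(1/\delta).
\]
\end{thm}
\begin{proof}
If $P\le N/4$, restrict the circuits to the first $d$ coordinates and apply proposition \ref{prp:low} with $\Delta=U$, noting that $\lambda\le U$.
\end{proof}

\begin{thm}\label{thm:loww}
Let $w\ge2$, and suppose that each data set of $\D$ is classified by some ResNet of depth at most $L$ with widths at most $w$. Then, with $\mu=\min\{w,\log(wL)\}$,
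\begin{equation}\label{eq:loww}
w^2L\ge cN,\qquad\text{or}\qquad w^2L^2\mu\ge cN\log k\ \text{ and }\ L\mu\ge c\log(1/\delta).
\end{equation}
In particular, $L\ge c\,\Phi(\min\{w,\log(wN)\})$.
\end{thm}
\begin{proof}
Restricted to the first $d$ coordinates, these ResNets are circuits with at most $U=2wL$ units, $\Delta=2L$ levels and $P=2wd+5w^2L$ nonzero coefficients.

If $N<4P$, then $N\le4\lceil\log N\rceil^2+24w^2L$, and hence $N\le Cw^2L$. Otherwise proposition \ref{prp:low} applies, with $\lambda\le6L\mu$. Its first claim gives $d\le CwL$, so $P\le Cw^2L$, and its other two claims give \eqref{eq:loww}.

As $L\ge1$, \eqref{eq:loww} implies $L\ge c\Phi(\mu)$. Since $\Phi$ is nonincreasing, the last assertion follows when $L\le N$. When $L>N$, it holds because $\Phi\le N+1$.
\end{proof}

\section{General Interpretation}
We now read off the cost of classification in each measure of size. In the corollaries, the minimum is over the ResNet architectures that classify $\D(n,N,k,\delta)$.

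\begin{cl}[Number of parameters]\label{cl:P}
For all $n,N,k,\delta$, the least number of parameters satisfies
\[
P^*\asymp n+\min\big\{N,\ \sqrt{N\log k}+\log(1/\delta)\big\}.
\]
This order is attained with widths at most $150$.
\end{cl}
\begin{proof}
For the upper bound, apply theorem \ref{thm:up} with $U=P$ equal to the minimum rounded up. For the lower bound, the first block has at least $n$ parameters, and theorem \ref{thm:low} applies with $P^*$ units and $2P^*$ nonzero coefficients.
\end{proof}

\begin{rmk}
The costs of the labels and of the separation add. For $k=2$ and $n=O(\sqrt N)$, the order is $\sqrt N$ as long as $\delta\ge2^{-\sqrt N}$. It then equals $\log(1/\delta)$ until $\delta=2^{-N}$, and equals $N$ afterwards. In the first range, classifying every separated set costs only a constant factor more than shattering a single set of $N$ points, which already requires $\Omega(\sqrt N)$ parameters \citep{Goldberg1995}.
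\end{rmk}

\begin{cl}[Number of units]\label{cl:U}
For all $n,N,k,\delta$, the least number of units satisfies
\[
U^*\asymp\min\big\{\sqrt N,\ (N\log k)^{1/3}+\log(1/\delta)\big\}.
\]
\end{cl}
\begin{proof}
For the upper bound, apply theorem \ref{thm:up} with $U$ equal to the minimum rounded up and $P=U^2$.

For the lower bound, restrict to the first $d$ coordinates and take $U=\Delta=U^*$ and $P=S$. If $N<4S$, then $N\le C(U+\log N)^2$, so $N\le CU^2$. Otherwise proposition \ref{prp:low} gives $d\le C\log(2U)$, hence $S\le CU^2$, and then $N\log k\le CU^3$ and $\log(1/\delta)\le CU$.
\end{proof}

\begin{cl}[Effect of deep layers]\label{cl:L}
For $w\ge150$, the least depth $L^*$ with widths at most $w$ satisfies
\[
c\,\Phi(\min\{w,\log(wN)\})\le L^*\le C\,\Phi(\log w).
\]
Thus $L^*\asymp\Phi(\log w)$ if $w$ is bounded or if $w\ge N^\varepsilon$, with constants depending only on the bound or on $\varepsilon>0$.
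\end{cl}
\begin{proof}
Combine theorems \ref{thm:upw} and \ref{thm:loww}. In the two stated cases, the arguments of $\Phi$ have the same order.
\end{proof}

\begin{rmk}
For intermediate widths we do not determine $L^*$ up to constants. The two bounds differ by a factor $O(\min\{w,\log(wN)\}/\log w)$. A gap of the same kind separates the upper and lower VC-dimension bounds of \citet{Bartlett2019}. It does not affect corollaries \ref{cl:P} and \ref{cl:U}.
\end{rmk}

\begin{cl}[Effect of unequal widths]
An architecture that classifies $\D$ and whose blocks all have the same width has at least $c\sqrt{N/\log N}$ units. If $k=2$ and $\log(1/\delta)\le N^{1/3}$, an architecture whose block width changes only twice needs just $O(N^{1/3})$ units.
\end{cl}
\begin{proof}
With equal widths, $U=2wL$. Either alternative of \eqref{eq:loww}, applied with width $\max\{w,2\}$, gives $N\le CU^2\log U$, and the first assertion follows. The second is the three-stage architecture used in corollary \ref{cl:U}.
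\end{proof}

\section{Miscellaneous Solutions}
In \citet{Huang2022}, a classifier has $k$ output units $o_0,\dots,o_{k-1}$, with $o_j$ positive exactly on category $j$. To obtain this form, replace our readout by a block of width one that outputs the label $y\ge0$, and append the block
\[
o_j=\sigma\big(y-j+1-2\sigma(y-j)\big),\qquad0\le j<k.
\]
For an integer $y$ we have $o_j=\ind{y=j}$. Apart from a constant factor, this adds $O(k)$ units and parameters. Theorem \ref{thm:up} therefore contains theorem 1 of that paper.

Conversely, given such output units, the label on the data is $\sum_jj\,(1-\sigma(1-\Lambda o_j))$ for large $\Lambda$, the sum being over the categories that occur. Each of the corresponding $o_j$ is a unit with a nonzero coefficient, so the numbers of units and of nonzero coefficients grow by at most a constant factor. Theorem \ref{thm:low} thus holds for this form of the output as well.

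The first half of the proof of lemma \ref{lem:sim} produces a fully connected ReLU network without shortcuts, having $2L_\nu$ hidden layers of width $3w_\nu$ for stage $\nu$. Such networks are also circuits, and they obey the counts used in sections 4 and 5. All our size bounds therefore hold for them. In that setting, corollary \ref{cl:P} gives the dependence on $N$ and $\delta$ asked for by \citet{Siegel2023}. It also shows which logarithmic factors of \citet{Vardi2022} are necessary: only $\sqrt{\log k}$ multiplies $\sqrt N$.

All the results concern real parameters. The last entry of a record \eqref{eq:record} has many digits, and the gate weights $\Lambda$ depend on the data. We claim no bound on their precision. Some growth of the precision is unavoidable with so few parameters \citep{Vardi2022}.

\section{Summary}
We determined the least number of parameters and the least number of units with which a ResNet classifies all separated multi-category data sets, up to absolute constants and for all $n$, $N$, $k$ and $\delta$. The optimal solution pays for the separation once, in its folding stage, and then stores only $O(N\log k)$ letters. For a prescribed width of at least $150$, the depth obtained is optimal when the width is bounded or at least a fixed power of $N$. The logarithmic gap for the intermediate widths remains open.

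\end{document}
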